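\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}
\title{Tight bounds and approximation thresholds for the pairwise independent extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
For every $n\ge 2$, we show that the multilinear extension of a nonnegative monotone submodular function on $n$ elements is at least $\alpha_n=1-(1-\frac{1}{n-1})^n$ times its pairwise independent extension, and that this is tight. For sums of such functions of $k$ elements each, with $k-1$ a prime power, it is NP-hard to approximate the pairwise independent extension within any constant better than $\alpha_k$. For weighted coverage functions the approximation threshold is $1-1/e$, and it is NP-hard to decide whether an instance obeys the $4/3$ bound conjectured, and later disproved, by Ramachandra and Natarajan.
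\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $f:2^N\to\mathbb{R}_+$ be a function on the subsets of an $n$-element set $N$. We abbreviate $f(\{i\})$, $R\cup\{i\}$ and $R\setminus\{i\}$ to $f(i)$, $R+i$ and $R-i$, and put $f_R(i)=f(R+i)-f(R)$. Call $f$ monotone if these increments are nonnegative, and submodular if $f_R(i)$ is nonincreasing in $R\subseteq N-i$. For $\mb{x}\in[0,1]^n$, consider random sets $S$ with $\Pr(i\in S)=x_i$ for all $i$. Such a set is $t$-wise independent if any $t$ of the events $\{i\in S\}$ are independent. The concave closure, the pairwise independent extension and the multilinear extension of $f$ are
\begin{align*}
f^{+}(\mb{x})&=\max\{\E f(S): S\text{ has arbitrary dependence}\},\\
f^{++}(\mb{x})&=\max\{\E f(S): S\text{ is pairwise independent}\},\\
F(\mb{x})&=\sum_{R\subseteq N}f(R)\prod_{i\in R}x_i\prod_{i\notin R}(1-x_i).
\end{align*}
Thus $F\le f^{++}\le f^+$. Ramachandra and Natarajan conjectured that $f^+/f^{++}\le 4/3$ for monotone submodular $f$ \cite{RN25}. They later gave a counterexample with five elements \cite{RN26}, certified by a quadratic upper bound on $f$ that is checked on every subset.

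Two basic questions about $f^{++}$ are left unanswered by this work. If only pairwise independence is known, by how much can $F$ underestimate the expected value? And can an efficient method, using quadratic certificates or otherwise, estimate $f^{++}$ better than $F$ does? Define
\[
\alpha_n=1-\Big(1-\frac1{n-1}\Big)^n\qquad(n\ge2).
\]
This sequence starts $1,\frac78,\frac{65}{81},\frac{781}{1024}$ and decreases to $1-1/e$.

\begin{theorem}\label{thm:bound}
For every $n\ge2$, every nonnegative monotone submodular $f$ on $n$ elements and every $\mb{x}\in[0,1]^n$,
\[
F(\mb{x})\ge\alpha_n f^{++}(\mb{x}).
\]
For each $n$, equality holds for $f(S)=\min\{|S|,1\}$ and $x_i=1/(n-1)$.
\end{theorem}

Call $f$ \emph{$k$-local} if it is a sum of nonnegative monotone submodular functions, each depending on at most $k$ elements and given by a table. A \emph{weighted coverage function} returns the total weight of the features covered by $S$. It has \emph{frequency} $k$ if each feature is covered by at most $k$ elements, and it is then $k$-local. An $\alpha$-approximation of $f^{++}(\mb{x})$ is a number in $[\alpha f^{++}(\mb{x}),f^{++}(\mb{x})]$. All inputs are rational.

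\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For $k$-local functions, $k\ge2$, the value $F(\mb{x})$ is a polynomial-time $\alpha_k$-approximation of $f^{++}(\mb{x})$. If $k-1\ge2$ is a prime power, an $(\alpha_k+\varepsilon)$-approximation is NP-hard, even for weighted coverage functions of frequency $k$.
\item[(ii)] For weighted coverage functions, $F(\mb{x})$ is a polynomial-time $(1-1/e)$-approximation of $f^{++}(\mb{x})$. It is NP-hard to distinguish $f^{++}(\mb{x})\ge1-\varepsilon$ from $f^{++}(\mb{x})\le1-1/e+\varepsilon$, even when $f^+(\mb{x})=1$.
\item[(iii)] Deciding whether $f^+(\mb{x})\le\frac43f^{++}(\mb{x})$ is NP-hard for weighted coverage functions of frequency three.
\item[(iv)] Fix $t\ge2$, and let $f(S)$ be the weight of the edges contained in $S$ of a given $(t+1)$-uniform hypergraph with nonnegative weights. It is NP-hard to approximate, within any constant factor, the maximum of $\E f(S)$ over $t$-wise independent $S$ with given marginals.
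\end{enumerate}
\end{theorem}

The ratio $f^+/f^{++}$ of a monotone submodular function always lies in $[1,e/(e-1)]$ \cite{CCPV,ADSY}. By (ii), it is NP-hard to tell the two ends of this interval apart. The counterexample in \cite{RN26} has frequency three. By (iii), counterexamples of this kind do not all have short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{coNP}$. The functions in (iv) are supermodular, so their concave closure is easy to compute, and the difficulty comes from the independence constraints alone.

\section{A tight bound in every dimension}
For a monotone submodular function $g$ with multilinear extension $G$, put
\[
B_g(R)=g(R)+\sum_l x_l\,g_R(l),
\]
where $l$ ranges over the ground set of $g$. This quantity arises by taking expectations in the standard inequality
\begin{equation}\label{eq:sub}
g(S)\le g(R)+\sum_{l\in S}g_R(l).
\end{equation}
For $0<z<1$, define
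\[
T(z)=-\frac{\ln(1-z)}{z}=\sum_{r\ge0}\frac{z^r}{r+1},\qquad c(z)=1-e^{-T(z)}=1-(1-z)^{1/z}.
\]
The function $c$ is increasing. It is also convex, because $c''=e^{-T}(T''-T'^2)$. Indeed, the coefficient of $z^r$ in $T''$ is $(r+1)\frac{r+2}{r+3}$, while in $T'^2$ it is a sum of $r+1$ terms, each at most $\frac{r+1}{r+2}$.

The following lemma refines the Poisson clock argument of \cite{CCPV}. It trades slack in the inequalities $B_g(R)\ge1$ for larger marginals.

\begin{lemma}\label{lem:flow}
Let $g$ be monotone submodular with $g(\emptyset)=0$, and let $0<x_i\le z_i<1$ for all $i$. Suppose that $B_g(\emptyset)\ge1$ and
\begin{equation}\label{eq:hyp}
x_i\,(B_g(R)-1)\ge z_i(z_i-x_i)\qquad\text{whenever }i\in R.
\end{equation}
Then $G(\mb{x})\ge c(\sum_i\pi_iz_i)$ for some probability vector $\mb{\pi}$ with $\pi_i\le x_ig(i)$ for all $i$.
\end{lemma}

\begin{proof}
Note that $B_g\ge1$ everywhere. Put $w_i=x_ig(i)$, so that $\sum_iw_i\ge1$.

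First suppose $\mb{z}=\mb{x}$. Go through the elements in increasing order of $x_i$, making each $\pi_i\le w_i$ as large as possible subject to a total of at most one. For $s\ge0$, let
\[
y_i(s)=\max\{0,\,1-(1-x_i)e^{sx_i}\},\qquad \phi(s)=G(\mb{y}(s)).
\]
We have $y_i'=-x_i(1-y_i)$ for $s<T(x_i)$, and $y_i=0$ afterwards. Let $R$ have independent elements with marginals $\mb{y}(s)$. Since $\E g_R(i)=(1-y_i)\partial_iG(\mb{y})$, for all but finitely many $s$,
\[
\phi(s)-\phi'(s)=\E\Big[g(R)+\sum_{i:\,T(x_i)>s}x_ig_R(i)\Big]
\ge\max\Big\{0,\,1-\sum_{i:\,T(x_i)\le s}w_i\Big\}=\sum_{i:\,T(x_i)>s}\pi_i .
\]
Multiplying by $e^{-s}$ and integrating over $s\ge0$ gives $G(\mb{x})=\phi(0)\ge\sum_i\pi_ic(x_i)$. Convexity of $c$ finishes this case.

In general, let $R'$ retain each $i\in R$ independently with probability $x_i/z_i$, and put $\tilde g(R)=\E g(R')$. This function is monotone submodular, its multilinear extension at $\mb{z}$ equals $G(\mb{x})$, and $z_i\tilde g(i)=w_i$. By the first case, it suffices to show that $\tilde B(R)=\tilde g(R)+\sum_lz_l\tilde g_R(l)$ is at least one. This is clear for $R=\emptyset$.

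For $R\ne\emptyset$, observe that $x_l\E g_{R'}(l)$ equals $z_l\tilde g_R(l)$ if $l\notin R$, and equals $(z_l-x_l)\tilde g_{R-l}(l)$ if $l\in R$. Hence
\[
\tilde B(R)=\E B_g(R')-\sum_{l\in R}(z_l-x_l)\,\tilde g_{R-l}(l).
\]
Let $i\in R$ maximize $d=z_i-x_i$. By \eqref{eq:hyp} and $\Pr(i\in R')=x_i/z_i$, the first term is at least $1+d$. By submodularity the sum is at most $d\,\tilde g(R)$. So $\tilde B(R)\ge1$ if $\tilde g(R)\le1$. Otherwise $\tilde B(R)\ge\tilde g(R)>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Put $m=n-1$. For equality, give probability $1/m^2$ to $N$ and $1/m-1/m^2$ to each singleton. This distribution is pairwise independent, has marginals $1/m$, and never produces the empty set. Thus $f^{++}=1$ and $F=\alpha_n$.

We prove the inequality by induction on $n$. The case $n=2$ is trivial, and $n=3$ is checked in \ref{app:three}. Let $n\ge4$, and let $S$ be pairwise independent with marginals $\mb{x}$. A deterministic element can be removed by induction, so assume $0<x_i<1$ for all $i$. After subtracting $f(\emptyset)$ and scaling, we may assume $f(\emptyset)=0$ and $\E f(S)=1$.

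\smallskip\noindent\emph{Step 1: averaging out one element.}
Choose $j$ maximizing $a=x_jf(j)$. By \eqref{eq:sub} with $R=\emptyset$, we have $a\ge1/n$. Since $F(\mb{x})\ge a$, we may assume $a<1$. For $R\subseteq N-j$, define the monotone submodular functions
\[
h(R)=(1-x_j)f(R)+x_jf(R+j),\qquad g(R)=\frac{h(R)-a}{1-a}.
\]
Then $g(\emptyset)=0$ and $1-F(\mb{x})=(1-a)(1-G(\mb{x}))$. With
\[
\beta=\Big(1-\frac1m\Big)^m,\qquad \delta=\frac{1-ma}{1-a}\le\frac1m,
\]
the desired inequality $F(\mb{x})\ge\alpha_n$ is equivalent to
\begin{equation}\label{eq:goal}
G(\mb{x})\ge c(1/m)+\beta\delta/m .
\end{equation}
Put $w_i=x_ig(i)$ for $i\ne j$. Since $G(\mb{x})\ge w_i$, we may assume $w_i<1$.

Apply \eqref{eq:sub} to $f$ with $R\cup(S\cap\{j\})$ in place of $R$, and take expectations. Independence of $j$ from each other element gives $B_h(R)\ge1$. Hence $B_g(R)\ge1$ for all $R$. Also, any probability vector $\mb{\pi}\le\mb{w}$ on $N-j$ satisfies
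\begin{equation}\label{eq:pi}
\sum_i\pi_iw_i\ge\sum_i\pi_i^2\ge1/m .
\end{equation}

Suppose $\delta\le0$. For $i\in R$ we have $B_g(R)\ge g(i)$, so $x_i(B_g(R)-1)\ge\max\{0,w_i-x_i\}$. Lemma \ref{lem:flow} therefore applies with $z_i=\max\{x_i,w_i\}$, and \eqref{eq:pi} gives \eqref{eq:goal}.

From now on $\delta>0$, that is, $a<1/m$. Put
\[
\kappa=(m-1)T'(1/m),\qquad \Lambda=\kappa-\delta,\qquad \lambda=\frac{\Lambda}{1+\Lambda}.
\]
Since $T'(z)\ge\frac12+\frac23z$ and $m\ge3$,
\begin{equation}\label{eq:Lambda}
\Lambda\ge\frac m2+\frac16-\frac5{3m}>1 .
\end{equation}

\smallskip\noindent\emph{Step 2: the case $x_j\le\lambda$.}
Let $i\in R\subseteq N-j$. Conditioning on whether $i\in S$ does not change the other marginals. So \eqref{eq:sub} gives $\E[f(S)\mid i\notin S]\le ma$ and $\E[f(S)\mid i\in S]\le B_f(R)$. As $\E f(S)=1$,
\[
x_i(B_f(R)-1)\ge(1-x_i)(1-ma).
\]
For $l\ne j$ we have $h_R(l)\ge(1-x_j)f_R(l)\ge(1-\lambda)f_R(l)$. Since $B_f(R)=h(R)+\sum_{l\ne j}x_lf_R(l)$, it follows that $B_h(R)\ge(1-\lambda)B_f(R)+\lambda h(R)$. Combining these bounds with $g(R)\ge g(i)$ and $1-\lambda=\lambda/\Lambda$ yields
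\begin{equation}\label{eq:slack}
x_i(B_g(R)-1)\ge\lambda\big[(1-x_i)\delta/\Lambda+w_i-x_i\big].
\end{equation}
Define $u_i=w_i+(1-w_i)\delta/\kappa<1$. Equivalently,
\begin{equation}\label{eq:u}
u_i=w_i+(1-u_i)\delta/\Lambda .
\end{equation}
We have $w_i\le\frac a{1-a}=\frac{1-\delta}{m-1}\le\frac{1-\delta}2$. With \eqref{eq:Lambda} and \eqref{eq:u}, this gives $u_i\le\frac12\le\lambda$.

Now take $z_i=\max\{x_i,u_i\}$. If $x_i\ge u_i$, condition \eqref{eq:hyp} just says $B_g(R)\ge1$. If $x_i<u_i$, the right side of \eqref{eq:slack} is at least $\lambda(u_i-x_i)\ge u_i(u_i-x_i)$ by \eqref{eq:u}. So Lemma \ref{lem:flow} applies. By \eqref{eq:pi},
\[
\sum_i\pi_iz_i\ge\sum_i\pi_iu_i\ge\frac1m+\Big(1-\frac1m\Big)\frac\delta\kappa=\frac1m+\frac{\delta}{m\,T'(1/m)} .
\]
Since $c$ is increasing and convex, with $c'(1/m)=\beta\,T'(1/m)$, this proves \eqref{eq:goal}.

\smallskip\noindent\emph{Step 3: the case $x_j>\lambda$.}
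We have
\[
f(S)-h(S-j)=(\mathbf{1}_{j\in S}-x_j)f_{S-j}(j)\le\mathbf{1}_{j\in S}\,(1-x_j)f(j),
\]
so $\E h(S-j)\ge1-(1-x_j)a$. The induction hypothesis for $h-a$ gives
\[
F(\mb{x})\ge a+\alpha_m\big(1-(2-x_j)a\big)\ge\alpha_m-a\Gamma,\qquad\text{where }\Gamma=\alpha_m\Big(1+\frac1{1+\Lambda}\Big)-1 .
\]
It remains to check that $\alpha_m-a\Gamma\ge\alpha_{m+1}$.
\begin{itemize}
\item If $m\ge5$, then $\Lambda\ge\frac73$ by \eqref{eq:Lambda}, so $\Gamma\le\frac{781}{1024}\cdot\frac{13}{10}-1<0$.
\item If $m=4$, then $\Lambda\ge\frac74$, so $\Gamma\le\frac{65}{81}\cdot\frac{15}{11}-1<\frac1{10}$. As $a<\frac14$, we get $F(\mb{x})\ge\frac{65}{81}-\frac1{40}>\frac{781}{1024}$.
\item If $m=3$, then $\kappa=9-18\ln\frac32>1.7$ and $a\ge\frac14$. Hence $1+\Lambda>\frac{1.7+0.3a}{1-a}>\frac7{4(1-a)}$, and $\Gamma\le\frac38-\frac a2$. So $a\Gamma\le\frac9{128}$, and $F(\mb{x})\ge\frac{103}{128}>\frac{65}{81}$.\qedhere
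\end{itemize}
\end{proof}

\section{A matching hardness result}
A standard gap reduction supplies one good solution in the yes case. To show that $f^{++}$ is large, we need a distribution on good solutions in which \emph{every} pair of elements is exactly independent. This section constructs one. Its notation is independent of the previous section.

Let $q$ be a prime power and $3\le k\le q+1$. Fix pairwise linearly independent vectors $\ell_1,\dots,\ell_k\in\Fq^2$. For a pair $u=(u_1,u_2)$ of vectors in any vector space over $\Fq$, write $\ell_iu=\ell_{i1}u_1+\ell_{i2}u_2$. For $t\ge2$, let
\[
Z_t=\{i\in[k]:P(\ell_i)=0\},
\]
where $P$ is uniform in the space of homogeneous polynomials of degree $t-1$ in two variables over $\Fq$, including zero.

\begin{theorem}\label{thm:reduction}
Fix $q,k,t$ as above, a rational-valued $g:2^{[k]}\to[0,1]$ and $\varepsilon>0$. The input consists of disjoint sets $N_1,\dots,N_k$ and a convex combination $f$ of functions $S\mapsto g(\{i:e_i\in S\})$, with $(e_1,\dots,e_k)\in N_1\times\dots\times N_k$. All marginals equal $1/q$. It is NP-hard to distinguish the following cases.
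\begin{description}
\item[Yes:] some $t$-wise independent $S$ has $|\E f(S)-\E g(Z_t)|\le\varepsilon$.
\item[No:] every pairwise independent $S$ has $|\E f(S)-F(\mb{x})|\le\varepsilon$.
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The approximation guarantees follow by applying Theorem \ref{thm:bound} to each summand or feature. In both cases $F$ is computable term by term.

For hardness, first take $g(R)=\min\{|R|,1\}$ and $t=2$, so that $f$ is a weighted coverage function of frequency $k$. If $k=q+1$, every linear form on $\Fq^2$ vanishes at some $\ell_i$. Hence $\E g(Z_2)=1$, while $F(\mb{x})=\alpha_k$. The random set $\bigcup_{i\in Z_2}N_i$ shows that $f^+(\mb{x})=1$. This proves (i), and taking $q$ large proves (ii).

For (iii), take $k=q=3$. Choosing one of the three parts at random shows $f^+(\mb{x})=1$. Moreover $\E g(Z_2)=\frac79>\frac34>\frac{19}{27}=F(\mb{x})$.

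For (iv), take $k=t+1$ and let $g$ be the indicator of $R=[k]$. Only the zero polynomial vanishes at all the $\ell_i$. So $\E g(Z_t)=q^{-t}$, while $F(\mb{x})=q^{-t-1}$, and $q$ can be arbitrarily large.
\end{proof}

We reduce from the following theorem, stated in the $k$-partite form in which it is proved.

\begin{theorem}[Chan \cite{Chan}]\label{thm:chan}
Fix $k\ge3$, $\delta>0$, a finite abelian group $H$, and a proper subgroup $C$ of $H^k$ whose projection on any two coordinates is $H^2$. An instance is a finite set $V$ with an explicitly given distribution of constraints $(\mb{v},\mb{b})\in V^k\times H^k$. Maps $y_1,\dots,y_k:V\to H$ satisfy $(\mb{v},\mb{b})$ if $(y_i(v_i)-b_i)_{i\in[k]}\in C$. It is NP-hard to distinguish instances whose maximum probability of satisfaction is at least $1-\delta$ from those where it is at most $|C|/|H|^k+\delta$.
\end{theorem}

We also need a pseudorandom colouring of a finite field by the variables. The proof uses standard tools and is given in \ref{app:colour}. Expectations over finite fields and groups are uniform.

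\begin{lemma}\label{lem:colour}
Fix $q$ and $k$, and let $D=|V|$ be a power of $q$. In deterministic time polynomial in $D$, one can construct a field $K\supseteq\Fq$ of polynomial size and a map $\tau:K\to V$ with the following property. Put $\nu_v(a)=D\cdot\mathbf{1}_{\tau(a)=v}$. Then for all $v\in V$, $i\in[k]$ and $\phi_l:K\to\mathbb{C}$,
\begin{equation}\label{eq:pseudo}
\Big|\E_{u\in K^2}\Big[(\nu_v(\ell_iu)-1)\prod_{l\ne i}\phi_l(\ell_lu)\Big]\Big|\le D^{-3k}\prod_{l\ne i}\|\phi_l\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Let $H$ be a vector space over $\Fq$ of large constant size, and let $C=\{(\ell_iw)_{i\in[k]}:w\in H^2\}$. Choose $\delta$ small in terms of $H$ and $\varepsilon$, and take an instance from Theorem \ref{thm:chan}. Add unused variables so that $D=|V|$ is a large power of $q$, and apply Lemma \ref{lem:colour}. Below, $o(1)$ refers to $D\to\infty$, uniformly over instances.

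\smallskip\noindent\emph{The instance.}
Let $N_i=\{i\}\times K\times H$. Independently draw a constraint $(\mb{v},\mb{b})$, a pair $u\in K^2$ and a pair $w\in H^2$. Put
\[
e_i=(i,\ \ell_iu,\ b_i+\ell_iw),\qquad W=\prod_{i=1}^k\nu_{v_i}(\ell_iu),\qquad
f(S)=\frac{\E\big[W\,g(\{i:e_i\in S\})\big]}{\E W}.
\]
This takes polynomial time. Replacing the factors of $W$ by $1$ one at a time, using \eqref{eq:pseudo}, shows that
\begin{equation}\label{eq:W}
\E[W\mid\mb{v},\mb{b}]=1+o(1)\qquad\text{for every constraint.}
\end{equation}

\smallskip\noindent\emph{The yes case.}
Let $y_1,\dots,y_k$ satisfy a constraint with probability at least $1-\delta$. Attach to each element the vector
\[
\psi(i,a,z)=\big(\ell_i,\ a,\ z-y_i(\tau(a))\big)\in\Fq^2\times K\times H .
\]
Any two of these vectors are linearly independent over $\Fq$. For elements of different parts, this follows from the first coordinate. Within one part, proportional vectors must be equal, and $\psi$ is injective.

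Let $P$ be a uniformly random homogeneous polynomial of degree $t-1$ on this $\Fq$-vector space, and put $S=\{e:P(\psi(e))=0\}$. Given $t$ elements, some product of $t-1$ linear forms vanishes at any prescribed $t-1$ of their vectors but not at the remaining one. So evaluation at these $t$ vectors is a surjective linear map onto $\Fq^t$. Hence $S$ is $t$-wise independent with marginals $1/q$.

Suppose that $W>0$ and the constraint is satisfied. Then $\tau(\ell_iu)=v_i$, and $y_i(v_i)-b_i=\ell_iw'$ for some $w'\in H^2$ and all $i$. Therefore
\[
\psi(e_i)=(\ell_i,\ \ell_iu,\ \ell_i(w-w'))=A\ell_i
\]
for an injective linear map $A$ that does not depend on $i$. The polynomial $P\circ A$ is uniform, so $\{i:e_i\in S\}$ is distributed as $Z_t$. By \eqref{eq:W}, $|\E f(S)-\E g(Z_t)|\le\delta+o(1)$.

\smallskip\noindent\emph{The no case: reduction to characters.}
Let $S$ be pairwise independent with marginals $1/q$. Put $s_i(a,z)=\mathbf{1}_{(i,a,z)\in S}$ and $\bar s_i(a)=\E_{z\in H}\,s_i(a,z)$. Pairwise independence bounds the variance of $\bar s_i(a)$ by $1/|H|$, so
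\[
\E_S\,|\bar s_i(a)-1/q|\le|H|^{-1/2}\qquad\text{for all }i,a .
\]
Write $g$ as its multilinear polynomial $G$ evaluated at the indicators $s_i$. On $[-1,2]^k$, the polynomial $G$ has a Lipschitz constant depending only on $k$. Replacing each $s_i$ by $1/q+(s_i-\bar s_i)$ therefore changes $\E f(S)$ by $O_k(|H|^{-1/2})$. We choose $H$ to make this at most $\varepsilon/2$.

Now fix $S$ and expand $G$ about $(1/q,\dots,1/q)$. The constant term is $F(\mb{x})$. Expand each $s_i(a,\cdot)-\bar s_i(a)$ in the nontrivial characters of $H$. The coefficients are functions of $a$ of modulus at most one. The remaining terms, whose number and coefficients are bounded in terms of $k$ and $H$, have the form
\begin{equation}\label{eq:term}
\E\Big[W\,\chi(\mb{b})\prod_{i\in I}\phi_i(\ell_iu)\Big].
\end{equation}
Here $\emptyset\ne I\subseteq[k]$, $|\phi_i|\le1$, and $\chi(\mb{b})=\prod_{i\in I}\chi_i(b_i)$ with every $\chi_i$ nontrivial. Moreover $\chi$ is trivial on $C$, because all other characters vanish on averaging over $w$. It suffices to show that \eqref{eq:term} is small.

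For $J\subseteq I$, let $M(J)$ be the maximum of
\[
\Big|\E\Big[\chi(\mb{b})\prod_{i\in I}\Phi_i(v_i,\ell_iu)\Big]\Big|
\]
over functions $\Phi_i:V\times K\to\mathbb{C}$ with $|\Phi_i(v,a)|\le\nu_v(a)$ for $i\in J$, and $|\Phi_i|\le1$ for $i\in I\setminus J$. By \eqref{eq:pseudo}, the factors of $W$ with $i\notin I$ can be removed from \eqref{eq:term} at a cost of $o(1)$. So \eqref{eq:term} has modulus at most $M(I)+o(1)$. We bound $M(\emptyset)$ first, and then compare $M(J)$ with $M(J-i)$.

\smallskip\noindent\emph{The no case: bounded functions.}
Take any maps $y_1,\dots,y_k$. Adding constants to them moves any coset of $C$ to $C$. So $(y_i(v_i)-b_i)_i$ lies in each coset with probability at most $|C|/|H|^k+\delta$. The shortfalls from this bound sum to at most $|H|^k\delta$, and $\chi$ sums to zero over the cosets. Hence
\[
\Big|\E\Big[\chi(\mb{b})\prod_{i\in I}\overline{\chi_i(y_i(v_i))}\Big]\Big|\le|H|^k\delta .
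\]
The convex hull of the values of a nontrivial character contains $[-\frac12,\frac12]$. By choosing the $y_i$ independently at random, the same bound holds with each $\overline{\chi_i\circ y_i}$ replaced by any function $V\to[-\frac12,\frac12]$. Fixing $u$ and splitting each $\Phi_i$ into real and imaginary parts now gives
\[
M(\emptyset)\le4^k|H|^k\delta .
\]

\smallskip\noindent\emph{The no case: removing one weight.}
This step adapts the densification idea of Conlon, Fox and Zhao \cite{CFZ}. Let $i\in J$, and take functions attaining $M(J)$. Define
\[
\Psi(v,a)=\E\Big[\chi(\mb{b})\prod_{l\in I-i}\Phi_l(v_l,\ell_lu)\ \Big|\ v_i=v,\ \ell_iu=a\Big],\qquad
\Theta(v,a)=\E\Big[\prod_{l\in J-i}\nu_{v_l}(\ell_lu)\ \Big|\ v_i=v,\ \ell_iu=a\Big].
\]
Then $|\Psi|\le\Theta\le D^k$. Let $(v,a)$ be distributed as $(v_i,\ell_iu)$. Since $\E\nu_v(a)=1+o(1)$, the Cauchy--Schwarz inequality gives
\[
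M(J)^2\le\big(\E[\nu_v(a)|\Psi|]\big)^2\le(1+o(1))\,\E[\nu_v(a)|\Psi|^2].
\]
Expand $|\Psi|^2$ using two conditionally independent samples. Their points in $K^2$ can be written as $u$ and $u+u'$, where $u'$ is uniform in the kernel of $\ell_i$ and independent of $u$. Fix $u'$ and both constraints. What remains is a product of functions of the $\ell_lu$ with $l\ne i$, each bounded by $D^2$. So \eqref{eq:pseudo} gives
\[
\E[\nu_v(a)|\Psi|^2]=\E|\Psi|^2+o(1).
\]
Next,
\[
\E|\Psi|^2\le\E[|\Psi|\Theta]=\E\Big[|\Psi(v_i,\ell_iu)|\prod_{l\in J-i}\nu_{v_l}(\ell_lu)\Big]=\E|\Psi|+o(1),
\]
where the last step removes the weights one at a time by \eqref{eq:pseudo}, each at a cost of at most $D^{2k}D^{-3k}$. Finally $\E|\Psi|\le M(J-i)$, as we see by replacing $\Phi_i$ with $\overline\Psi/|\Psi|$ (and with zero where $\Psi=0$). Altogether,
\[
M(J)^2\le(1+o(1))\,M(J-i)+o(1).
\]
Assuming $4^k|H|^k\delta\le1$ and iterating at most $k$ times, we obtain $M(I)\le(4^k|H|^k\delta)^{2^{-k}}+o(1)$. For small $\delta$ and large $D$, the terms \eqref{eq:term} thus contribute at most $\varepsilon/2$ in total, for every $S$. Hence $|\E f(S)-F(\mb{x})|\le\varepsilon$.
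\end{proof}

\section{Remarks}
The classical correlation gap $f^+/F$ of a monotone submodular function is at most $e/(e-1)$ \cite{CCPV,ADSY}, and its largest value on $n$ elements is $1/(1-(1-1/n)^n)$ \cite{CVZ}. It is the product of $f^+/f^{++}$ and $f^{++}/F$. For the first factor, Ramachandra \cite{R26} recently proved the bound $4/3$ for $n=4$ and showed that the worst case tends to $e/(e-1)$. Theorem \ref{thm:bound} determines the worst case of the second factor in every dimension (Table \ref{tab:status}). In particular, it is at most $4/3$ exactly when $n\le5$.

\begin{table}[htbp]
\caption{Worst-case ratios for nonnegative monotone submodular functions.}
\label{tab:status}
\begin{center}
\begin{tabular}{cccc}
Dimension & $f^+/f^{++}$ & $f^{++}/F$ (Theorem \ref{thm:bound}) & $f^+/F$ \cite{CVZ}\\ \hline
$n=2$ & $4/3$ \cite{RN25} & $1$ & $4/3$\\
$n=3$ & $4/3$ \cite{RN25} & $8/7$ & $27/19$\\
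$n=4$ & $4/3$ \cite{R26} & $81/65$ & $256/175$\\
$n=5$ & $\ge640/479$ \cite{RN26} & $1024/781$ & $3125/2101$\\
$n\to\infty$ & $e/(e-1)$ \cite{R26} & $e/(e-1)$ & $e/(e-1)$
\end{tabular}
\end{center}
\end{table}

The inequality $B_h(R)\ge1$ in Step 1 is a submodular form of Kounias' bound on a union of events \cite{Kounias}. That bound, truncated at one, is tight under pairwise independence \cite{RN23}, and it already suffices for Theorem \ref{thm:bound} when $f$ is a coverage function. Section 2 is needed for general submodular functions.

Hardness of computing $f^+$ goes back to \cite{ADSY}. For union probabilities with general prescribed intersection probabilities, see \cite{KMM}. Pairwise independence \emph{within a single constraint} is a familiar source of inapproximability \cite{AM,Chan}, including for submodular maximization \cite{Austrin}. The closest result to Theorem \ref{thm:main} is due to Anand and Lee \cite{AL}. Reducing from Unique Games, they obtain the same constant $\alpha_k$ as a hardness factor for cardinality-constrained maximum coverage with frequency $k$. Their result does not provide a distribution that is pairwise independent on the whole ground set. In Section 3 this comes from the colouring $\tau$ together with the classical polynomial construction of $t$-wise independent variables \cite{Joffe}. No form of Unique Games is used.

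Our reduction reaches $\alpha_k$ by using all the points of a projective line, which is why $k-1$ must be a prime power. The first case left open is $k=7$, where the threshold lies between $\alpha_7$ and $\alpha_6$. The exact worst case of $f^+/f^{++}$ for a fixed $n\ge5$ is also not determined here.

\appendix
\section{Three elements}\label{app:three}
Let $n=3$, $f(\emptyset)=0$ and $0<x_i<1$, and let $\nu$ be the product distribution. Every pairwise independent distribution with these marginals has the form $\nu(R)+(-1)^{|R|+1}s$ for a real number $s$. Its expected value is $F(\mb{x})+s\Delta$, where
\[
\Delta=f(i)-f_{\{j\}}(i)-f_{\{l\}}(i)+f_{\{j,l\}}(i)
\]
for any ordering $i,j,l$ of the elements. Monotonicity and submodularity give $-f_{\{l\}}(i)\le\Delta\le f(i)$. We must show $s\Delta\le F(\mb{x})/7$, which is clear unless $s$ and $\Delta$ have the same sign.

If $s,\Delta>0$, then $F(\mb{x})\ge\Delta(1-\nu(\emptyset))$. Let $r$ be the geometric mean of the odds $x_i/(1-x_i)$. Nonnegativity of the probabilities of the empty set and of the pairs gives $s\le\nu(\emptyset)\min\{1,r^2\}$. By the arithmetic--geometric mean inequality,
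\[
1-\nu(\emptyset)\ge\nu(\emptyset)(3r+3r^2+r^3)\ge7\nu(\emptyset)\,r^{12/7}\ge7s .
\]

If $s,\Delta<0$, then $f(R)\ge|\Delta|\min\{|R|,2\}$. With $x_1$ the smallest marginal, $F(\mb{x})\ge|\Delta|(x_2+x_3)\ge2|\Delta|x_1$. Also
\[
|s|\le x_1\min\{x_2x_3,\,(1-x_2)(1-x_3)\}\le x_1/4 .
\]
Hence $s\Delta\le F(\mb{x})/8$.\qed

\section{Proof of Lemma \ref{lem:colour}}\label{app:colour}
Put $d=k-1$. The Gowers norm \cite{Gowers} of $\phi:K\to\mathbb{R}$ is given by
\[
\|\phi\|_{U^d}^{2^d}=\E_{a,h_1,\dots,h_d\in K}\prod_{\omega\in\{0,1\}^d}\phi(a+\omega\cdot h)\ \ge0 .
\]
For $l\ne i$, choose $r_l\in\Fq^2$ with $\ell_lr_l=0$ and $\ell_ir_l=1$. These vectors span $\Fq^2$, so $u=\sum_{l\ne i}s_lr_l$ is uniform in $K^2$ when the $s_l$ are independent and uniform in $K$. In these coordinates $\ell_iu=\sum_ls_l$, and $\ell_lu$ does not depend on $s_l$. Applying Cauchy--Schwarz once for each $s_l$ eliminates the functions $\phi_l$. It bounds the left side of \eqref{eq:pseudo} by $\|\nu_v-1\|_{U^d}\prod_{l\ne i}\|\phi_l\|_\infty$. So it suffices to arrange that $\|\nu_v-1\|_{U^d}\le D^{-3k}$ for all $v$.

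Let $\tau$ be a uniformly random polynomial over $K$ of degree less than $2^d$, followed by a fixed map $K\to V$ with fibres of equal size. Its values at any $2^d$ distinct points are independent and uniform. Thus $\prod_\omega(\nu_v(a+\omega\cdot h)-1)$ has mean zero over $\tau$ unless two of the points $a+\omega\cdot h$ coincide. Such a coincidence has probability at most $4^d/|K|$. Therefore
\[
\E_\tau\sum_{v\in V}\|\nu_v-1\|_{U^d}^{2^d}\le\frac{4^dD^{2^d+1}}{|K|}.
\]
Take $|K|$ to be the least power of $q$ for which the right side is at most $D^{-3k2^d}$. Then some $\tau$ in the family has the required property. Both $|K|$ and the size of the family are polynomial in $D$, so the field and the map can be found by exhaustive search.\qed

\end{document}
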